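\documentclass{amsart}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\hb}{\widehat{\bbeta}}
\newcommand{\hbR}{\widehat{\bbeta}^{(R)}}
\newcommand{\LL}{\mathbf{L}^2}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The strong Gauss--Markov theorem for functional linear models]{A short proof of the strong Gauss--Markov theorem for functional linear models}
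\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Functional data often carry separate information on a curve and on its derivative. For linear models with such responses, Aletti, May and Tommasi stated a strong Gauss--Markov theorem in the Sobolev space $H^1$, where the competing estimators are closed, possibly unbounded, operators. We give a short proof. The estimator is built by subtracting from the data their regression on statistics that contain no signal, and only Bessel's inequality is needed for this. It is optimal because a random vector in a closed graph has its mean in that graph. The proof holds for every covariance operator. It also shows that the original statement needs a correction: the optimal estimator is itself a closed operator if and only if a uniqueness property, asserted in the original construction, holds. An example shows that this property can fail.
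\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

In many experiments the outcome is a whole curve. The statistical analysis of such outcomes is described in the books of \citet{RS05} and \citet{HK12}. One of its basic tools is the linear model with a functional response, a finite number of regressors and unknown functional coefficients.

Sometimes a curve and its derivative are measured, or smoothed, separately. Each observation is then a pair of $L^2$ functions. The second need not be the derivative of the first, although this relation holds between their means. \citet{AMT16}, henceforth AMT, replace each pair by a single function of $H^1$ which depends on the covariance of the noise, and apply least squares to these representatives. Their main result (AMT, Theorem~3) is that the resulting estimator is a strong best linear unbiased estimator (SBLUE): each continuous linear image of it has minimal variance, in comparison with all unbiased closed linear operators of the data. Their proof, the only one we know, uses the Karhunen--Lo\`eve expansion and a Gelfand triple. It expands the competing operator and the loss in three bases, and ends by rearranging a sum over ten indices.

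Best linear estimation from infinite-dimensional data goes back to \citet{Gre50} and \citet{Par61}. \citet{DPZ16} treat a process observed with its derivatives, for a finite-dimensional parameter. Gauss--Markov theorems in Hilbert space are given by \citet{Mor79}, for scalar functionals under closed range assumptions, and by \citet{Tap23}, for Gaussian noise whose covariance leaves the space of means invariant. Neither kind of assumption is available in the model of AMT.

The purpose of this paper is to prove their theorem from two elementary facts. The first is Bessel's inequality, which yields the representatives in a form that is visibly unbiased. The second is that taking expectations does not lead out of a closed subspace. Applied to the graph of a competing estimator, it gives optimality. The competitor is never expanded in a basis, and the covariance is neither inverted nor diagonalized. Its eigenfunctions enter only when we check that our formula agrees with that of AMT.

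The ideas behind these steps are classical. The construction is the covariance adjustment of \citet{Rao67}; the regression it involves is the linear conditional expectation studied in Hilbert space by \citet{KSS21}. Like AMT, we obtain optimality from lack of correlation with the unbiased estimators of zero \citep{LS50}. We verify this by showing that the covariance between the data and the estimator is a possible mean of the data, a criterion found in \citet{Rao67} and \citet{Zys67}, and in continuous time in \citet[Theorem~2.1]{DPZ16}. The use of the graph comes from the proof of Hille's theorem on closed operators and integrals \citep[Chapter~II]{DU77}. Our contribution is to observe that together they suffice.

One point of the original statement has to be corrected. AMT define the representative by a formal series, and assert that it is the unique solution of certain normal equations. For some covariances the solution is not unique, and the series may even be identically zero. Our estimator equals theirs whenever theirs is well defined and unbiased, and we prove its unbiasedness and its optimality against all closed competitors for every covariance. When the asserted uniqueness holds, it is also a closed operator, which completes the statement of AMT. When uniqueness fails, we show that no closed operator is optimal.

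Section~\ref{sect:model} introduces the model and the representatives, and Section~\ref{sect:practice} discusses their computation. The main theorem is in Section~\ref{sect:SBLUE}. Section~\ref{sect:examples} gives two examples which mark its limits, and Section~\ref{sect:summary} concludes. The proofs are collected in Appendix~\ref{app}. No result of AMT is used in them; numbered references to AMT follow the arXiv version.

\section{Model description and adjusted representation}\label{sect:model}

Let $\LL=L^2(\tau)\times L^2(\tau)$, where $\tau\subseteq\mathbb R$ is the compact domain of the curves. We identify $h\in H^1$ with $(h,h')$, so that $H^1$, with its usual inner product, is a closed subspace of the separable Hilbert space $\LL$. The proofs use nothing else about these spaces. The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $\LL$ or to its powers, and real matrices act on vectors of functions in the usual way.

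There are $n$ units, each observed $r\ge1$ times. The pair $y_{ij}=(y^{(f)}_{ij},y^{(d)}_{ij})\in\LL$, formed by a reconstructed curve and a reconstructed derivative, follows the model
\begin{equation}\label{eq:model}
y_{ij}=\ff_i^T\bbeta+u_{ij},\qquad u_{ij}=\alpha_i+\varepsilon_{ij},\qquad i=1,\dots,n;\ j=1,\dots,r.
\end{equation}
Here $\bbeta\in(H^1)^p$ is unknown, and the known design matrix $F=[\ff_1,\dots,\ff_n]^T$ has rank $p$. The random effects $(\alpha_i)$ and the errors $(\varepsilon_{ij})$ are two independent i.i.d.\ families of centered elements of $L^2(\Omega;\LL)$. We write $\yy=(y_{ij})$ for the data and set $X\bgamma=(\ff_i^T\bgamma)_{i,j}$ for $\bgamma\in(\LL)^p$, so that $E\yy=X\bbeta$.

Let $\bar y_i$ and $e_i$ be the averages over $j$ of $y_{ij}$ and $u_{ij}$. Let $Ra=E[\ip{e_i}{a}e_i]$ be the covariance operator of $e_i$, which is taken as known. Different units are independent, and $E[\ip{e_i}{a}u_{ij}]$ does not depend on $j$. Hence
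\begin{equation}\label{eq:cov}
E[\ip{e_l}{a}\,u_{ij}]=\delta_{il}\,Ra,\qquad a\in\LL .
\end{equation}
This is the only consequence of the independence assumptions that we need.

If $v\in(H^1)^\perp$, the statistic $\ip{\bar y_i}{v}=\ip{e_i}{v}$ is pure noise. We remove from $\bar y_i$ all that these statistics predict linearly. Apply the Gram--Schmidt procedure to a dense sequence of $(H^1)^\perp$, for the semi-inner product $\ip{Rv}{w}$, discarding remainders of seminorm zero. This gives a finite (possibly empty) or infinite sequence with
\begin{equation}\label{eq:vk}
v_k\in(H^1)^\perp,\qquad \ip{Rv_k}{v_l}=\delta_{kl},
\end{equation}
whose span is dense in $(H^1)^\perp$ for the seminorm $\ip{Rv}{v}^{1/2}$.

\begin{definition}
The \emph{adjusted representative} of $\bar y_i$ is
\begin{equation}\label{eq:rep}
\bar y_i^{(R)}=\bar y_i-\sum_k\ip{\bar y_i}{v_k}\,Rv_k .
\end{equation}
With $\bar\yy^{(R)}=(\bar y_1^{(R)},\dots,\bar y_n^{(R)})^T$, the corresponding estimator of $\bbeta$ is
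\begin{equation}\label{eq:est}
\hbR=(F^TF)^{-1}F^T\bar\yy^{(R)} .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:rep}
The series \eqref{eq:rep} converges in mean square, and $\bar y_i^{(R)}=\ff_i^T\bbeta+z_i$, where $z_i$ is a centered element of $L^2(\Omega;H^1)$ which does not depend on $\bbeta$. There is a linear map $S:\LL\to H^1$ such that
\begin{equation}\label{eq:S}
E[\ip{z_l}{a}\,u_{ij}]=E[\ip{z_l}{a}\,z_i]=\delta_{il}\,Sa,\qquad a\in\LL .
\end{equation}
\end{lemma}

In particular, $\hbR$ takes values in $(H^1)^p$, is square integrable and is unbiased.

\section{Practical considerations}\label{sect:practice}

In computations only finitely many terms of \eqref{eq:rep} can be kept. Let $P$ be the orthogonal projection of $\LL$ onto $H^1$, and let $\hb_q$ be the estimator \eqref{eq:est} with $\bar y_i^{(R)}$ replaced by
\[
P\Big(\bar y_i-\sum_{k\le q}\ip{\bar y_i}{v_k}\,Rv_k\Big).
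\]
It is unbiased, and it is a bounded linear function of $\yy$. For $q=0$ it is the ordinary least squares estimator of AMT. By \eqref{eq:cov} and \eqref{eq:vk}, the variables $\ip{\bar y_i}{v_k}$ are orthonormal as $i$ and $k$ vary. Since $P\bar y_i^{(R)}=\bar y_i^{(R)}$, Lemma~\ref{lem:rep} gives
\begin{equation}\label{eq:approx}
E\|\hb_q-\hbR\|^2=\operatorname{tr}\big((F^TF)^{-1}\big)\sum_{k>q}\|PRv_k\|^2\longrightarrow0 .
\end{equation}

Fix a subsequence along which these errors are summable. Along it, $\hb_q\to\hbR$ almost surely, whatever the value of $\bbeta$. Thus $\hbR$ is obtained by applying to the data one fixed Borel linear map, defined on the subspace where this subsequence of operators converges.

\section{The strong $H^1$-BLUE}\label{sect:SBLUE}

We recall the notion of optimality introduced by AMT.

\begin{definition}\label{def:lue}
A \emph{linear unbiased estimator} is a statistic $\BB=C\yy$, where $C$ is a closed linear operator from a subspace of $(\LL)^{nr}$ to $(H^1)^p$, such that for every $\bbeta\in(H^1)^p$ the data lie almost surely in the domain of $C$, $E\|\BB\|^2<\infty$ and $E\BB=\bbeta$. It is an \emph{$H^1$-SBLUE} if it minimizes $E\|\OO(\BB-\bbeta)\|^2$ in this class, for every $\bbeta$ and every continuous linear operator $\OO:(H^1)^p\to H^1$.
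\end{definition}

AMT work with one particular domain for $C$. We allow any domain which contains the data, and this only adds competitors. Square integrability is implicit in their definition of the global covariance matrix of an estimator; Section~\ref{sect:moment} shows that it cannot be dropped.

\subsection{Agreement with the $H^1_R$-representation}

Write $R=\sum_m\lambda_m\ip{\cdot}{\Psi_m}\Psi_m$, with $\lambda_m>0$ and $(\Psi_m)$ orthonormal. Let $\LL_R$ be the Hilbert space of those $a$ in the closed span of $(\Psi_m)$ for which $\ip{a}{a}_R<\infty$, where
\[
\ip{a}{b}_R=\sum_m\lambda_m^{-1}\ip{a}{\Psi_m}\ip{b}{\Psi_m}.
\]
It contains the range of $R$. Directly from the definition, for $a$ in the closed span of $(\Psi_m)$,
\begin{equation}\label{eq:reprod}
\ip{a}{Rw}_R=\ip{a}{w},\qquad w\in\LL .
\end{equation}
Let $\psi_m$ be the $\LL_R$-orthogonal projection of $\Psi_m$ onto $H^1\cap\LL_R$. AMT assume that the closed span of $(\Psi_m)$ contains $H^1$, which our theorems do not require. They describe the $H^1_R$-representative of an element $a$ of this span in two ways.

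The first description (AMT, equation (17)) is the formal series
\begin{equation}\label{eq:formal}
\sum_m\ip{a}{\Psi_m}\,\psi_m .
\end{equation}
They state that it returns $a$ when $a\in H^1$, and deduce the decomposition of their Theorem~2, on which their proof rests. The adjusted representatives always have that same decomposition.

\begin{theorem}\label{thm:agree}
For $i=1,\dots,n$, with convergence in $L^2(\Omega;H^1)$,
\[
\bar y_i^{(R)}=\ff_i^T\bbeta+\sum_m\ip{e_i}{\Psi_m}\,\psi_m .
\]
\end{theorem}

Consequently the estimator built from \eqref{eq:formal} is well defined and unbiased exactly when \eqref{eq:formal} returns every $a\in H^1$, and in that case it equals $\hbR$.

The second description, given just after their equation (17), is as the \emph{unique} $h\in H^1$ such that $\ip{a-h}{g}_R=0$ for all $g\in H^1$ in the range of $R$. Set
\[
N=\overline{R\big((H^1)^\perp\big)},\qquad\text{so that}\qquad N^\perp=\{w\in\LL: Rw\in H^1\}.
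\]
By \eqref{eq:reprod}, these normal equations say that $a-h\in N$. The series in \eqref{eq:rep} lies in $N$ almost surely, so $\bar y_i^{(R)}$ always solves them for $a=\bar y_i$. The uniqueness asserted by AMT is the condition
\begin{equation}\label{eq:U}
H^1\cap N=\{0\}.
\end{equation}

We can now state the main result.

\begin{theorem}\label{thm:GM}
In the model \eqref{eq:model}, the unbiased estimator $\hbR$ has the following properties.
\begin{itemize}
\item[a)] For every linear unbiased estimator $\BB$, every $\bbeta$ and every continuous linear operator $\OO:(H^1)^p\to H^1$,
\begin{equation}\label{eq:pyth}
E\|\OO(\BB-\bbeta)\|^2=E\|\OO(\hbR-\bbeta)\|^2+E\|\OO(\BB-\hbR)\|^2 .
\end{equation}
\item[b)] If representatives are unique, that is, if \eqref{eq:U} holds, then $\hbR$ is itself given by a closed operator. It is therefore the $H^1$-SBLUE, unique up to null sets.
\end{itemize}
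\end{theorem}

Part b) covers every model in which an $H^1$-SBLUE exists.

\begin{proposition}\label{prop:sharp}
If \eqref{eq:U} fails, no estimator in the class of Definition~\ref{def:lue} is an $H^1$-SBLUE.
\end{proposition}

\begin{remark}\label{rem:closure}
Identity \eqref{eq:pyth} is preserved under mean square limits of $\BB$, and $\hbR$ is such a limit by \eqref{eq:approx}. If these limits are admitted as linear unbiased estimators, then $\hbR$ is the $H^1$-SBLUE with no condition on $R$. The choice $\OO\bb=\sum_l t_lb_l$, with $t\in\mathbb R^p$, gives the usual Loewner order comparison of global covariance matrices.
\end{remark}

\begin{remark}
In operator theory $S$ is known as the short of $R$ to $H^1$; see \citet{AT75} and, for its role in Gaussian conditioning, \citet{OS15}. Condition \eqref{eq:U} says that the projection onto $H^1$ along $N$ exists as a closed operator. Such projections are studied by \citet{CGM12}. We use no result from these papers.
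\end{remark}

\section{Examples}\label{sect:examples}

In both examples $\tau=[0,\pi]$, $n=r=p=1$, $F=1$ and there is no random effect, so that $y=\beta+\varepsilon$. In both, the closed span of $(\Psi_m)$ contains $H^1$, as AMT assume.

\subsection{Representatives need not be unique}

Let the two components of $\varepsilon$ be independent copies of $\sum_{k\ge1}2^{-k}g_k\sin kt$, with $g_k$ independent standard normal variables. The sines are complete, so $R$ is injective. Each component of an element of $\LL_R$ has sine coefficients $O(2^{-k})$, and hence extends to an odd real analytic function on $\mathbb R$. If $(h,h')\in\LL_R$, then by analytic continuation the derivative of the extension of $h$ is both even and odd. The extension is therefore constant, and being odd it is zero. Thus $H^1\cap\LL_R=\{0\}$.

It follows that all $\psi_m$ vanish, and the estimator built from \eqref{eq:formal} is identically zero. Moreover $N^\perp=\{0\}$, so \eqref{eq:U} fails and no closed operator is optimal. Theorem~3 of AMT, read literally, is false in this model. On the other hand, Theorem~\ref{thm:agree} shows that the estimator \eqref{eq:est} recovers $\beta$ without error.

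\subsection{Competitors must be square integrable}\label{sect:moment}

Take orthonormal sequences $(\zeta_m)_{m\ge1}$ in $H^1$ and $(\nu_m)_{m\ge1}$ in $(H^1)^\perp$, and the unit vector $h=\sqrt3\sum_m2^{-m}\zeta_m$. For a standard normal variable $g$, let
\[
A_m=\{|g|>4^m\},\qquad g_0=0,\qquad g_m=g-\frac{g\mathbf 1_{A_m}}{E[g^2\mathbf 1_{A_m}]},\qquad d_m=g_m-g_{m-1}\quad(m\ge1).
\]
Then $Eg_m=E[gg_m]=0$ and $E|g-g_m|\le4^{-m}$. Choose $c_m>0$ with $\sum_mc_m^2Ed_m^2<\infty$, and set
\[
\varepsilon=gh+\sum_mc_md_m\nu_m+\tilde\varepsilon,\qquad
Ca=Pa-\frac1{\sqrt3}\sum_m\frac{2^m}{c_m}\ip{a}{\nu_m}\,\zeta_m ,
\]
where $\tilde\varepsilon$ is a centered nondegenerate Gaussian element of $H^1\cap h^\perp$, independent of $g$. The operator $C$ is closed on the domain where its series converges. Since $\sum_m2^mE|d_m|<\infty$, the statistic $Cy$ is defined almost surely, integrable and unbiased. It satisfies $\ip{Cy-\beta}{h}=g-\sum_md_m=0$. But $g$ is uncorrelated with all the $d_m$, so $\ip{\hbR-\beta}{h}=g$. Hence optimality would fail for $\OO a=\ip{a}{h}h$ if competitors with $E\|\BB\|^2=\infty$ were admitted.

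\section{Summary}\label{sect:summary}

When curves and derivatives are observed separately, the part of the data orthogonal to $H^1$ is pure noise. Regressing it out gives representatives in $H^1$, and least squares applied to them is at least as good as any unbiased closed operator, for all continuous quadratic losses at once. The proof needs only the second moments \eqref{eq:cov}, and it applies to any closed subspace of a separable Hilbert space, for instance to Sobolev spaces of higher order. The optimal estimator is always a mean square limit of bounded unbiased estimators, and it is a closed operator exactly under \eqref{eq:U}.

\appendix

\section{Proofs}\label{app}

We use two facts about a square integrable random element $W$ of a separable Hilbert space.
\begin{itemize}
\item[(F1)] \emph{If $W$ lies almost surely in a closed subspace, so does $EW$.} Indeed, $\ip{EW}{a}=E\ip{W}{a}=0$ for every $a$ orthogonal to the subspace.
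\item[(F2)] \emph{If $(\eta_k)$ is orthonormal in $L^2(\Omega)$, then $\sum_k\eta_kE[\eta_kW]$ converges in mean square, and its inner product with any $a$ is the projection of $\ip{W}{a}$ onto the closed span of $(\eta_k)$.} Indeed, the terms are orthogonal, and Bessel's inequality, summed over the coordinates of $W$, gives $\sum_k\|E[\eta_kW]\|^2\le E\|W\|^2$. The inner product with $a$ is then the Fourier series of $\ip{W}{a}$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Put $\eta_{ik}=\ip{\bar y_i}{v_k}=\ip{e_i}{v_k}$. For each $i$ these variables are orthonormal, and $Rv_k=E[\eta_{ik}e_i]$. By (F2) the series \eqref{eq:rep} converges, and $\bar y_i^{(R)}=\ff_i^T\bbeta+z_i$ with the centered error
\begin{equation}\label{eq:z}
z_i=e_i-\sum_k\ip{e_i}{v_k}\,Rv_k .
\end{equation}
Also by (F2), $\ip{z_i}{a}$ is the residual of $\ip{e_i}{a}$ after projection onto the closed span of $(\eta_{ik})_k$. If $a\perp H^1$, then $\ip{e_i}{a}$ belongs to this span by the choice of $(v_k)$, so the residual vanishes. Letting $a$ run through a basis of $(H^1)^\perp$, we get $z_i\in H^1$ almost surely.

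Define $Sa=Ra-\sum_k\ip{Rv_k}{a}Rv_k$. Applying \eqref{eq:cov} to each term of \eqref{eq:z} gives $E[\ip{z_l}{a}u_{ij}]=\delta_{il}Sa$. Averaging over $j$ gives $E[\ip{z_l}{a}e_i]=\delta_{il}Sa$. Here $e_i$ may be replaced by $z_i$, because $\ip{z_l}{a}$ is orthogonal to every $\eta_{ik}$: for $i=l$ it is a residual, and for $i\ne l$ this follows from the last identity. This proves \eqref{eq:S}. Finally, $Sa=E[\ip{z_i}{a}z_i]\in H^1$ by (F1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agree}]
By \eqref{eq:reprod} and the choice of $(v_k)$, the vectors $Rv_k$ are orthonormal in $\LL_R$ and their closed span contains $Rv$ for all $v\perp H^1$. By \eqref{eq:reprod} again, their orthogonal complement in $\LL_R$ is $H^1\cap\LL_R$, and
\[
\psi_m=\Psi_m-\sum_k\ip{\Psi_m}{v_k}\,Rv_k .
\]
The variables $\theta_m=\lambda_m^{-1/2}\ip{e_i}{\Psi_m}$ are orthonormal and satisfy $E[\theta_me_i]=\lambda_m^{1/2}\Psi_m$. Hence \eqref{eq:z} gives $E[\theta_mz_i]=\lambda_m^{1/2}\psi_m$. The closed span of $(\theta_m)$ contains every $\ip{e_i}{a}$, and therefore every $\ip{z_i}{a}$. By (F2),
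\[
z_i=\sum_m\theta_mE[\theta_mz_i]=\sum_m\ip{e_i}{\Psi_m}\,\psi_m .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:GM}}

Part a). Let $\BB=C\yy$ be a linear unbiased estimator. The graph $G$ of $C$ is a closed subspace which contains $(\yy,\BB)$ almost surely. Applying (F1) when the parameter equals $\bgamma$, we obtain
\begin{equation}\label{eq:unb}
(X\bgamma,\bgamma)\in G\qquad\text{for every }\bgamma\in(H^1)^p .
\end{equation}
Now fix $\bbeta$, and put $\DD=\BB-\hbR$ and $\ZZ=\hbR-\bbeta=(F^TF)^{-1}\sum_i\ff_iz_i$.

\medskip
\noindent\textbf{First step.} \emph{Let $\bb\in(H^1)^p$ and $\xi=\ip{\ZZ}{\bb}$. There is $\bgamma\in(H^1)^p$ with $E[\xi\yy]=X\bgamma$ and $E[\xi\hbR]=\bgamma$.}

\smallskip
Let $\mathbf c=(F^TF)^{-1}\bb$ and $\bgamma=(Sc_1,\dots,Sc_p)^T$. The variable $\xi=\sum_l\ip{z_l}{\ff_l^T\mathbf c}$ is centered, so \eqref{eq:S} gives
\[
E[\xi y_{ij}]=E[\xi z_i]=S(\ff_i^T\mathbf c)=\ff_i^T\bgamma,
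\qquad
E[\xi\hbR]=(F^TF)^{-1}\sum_i\ff_i\ff_i^T\bgamma=\bgamma .
\]

\medskip
\noindent\textbf{Second step.} \emph{$E[\ip{\ZZ}{\bb}\,\DD]=0$ for every $\bb\in(H^1)^p$.}

\smallskip
The random vector $\xi\cdot(\yy,\BB)$ is integrable and lies in $G$. The argument for (F1), which needs only integrability, shows that its mean $(X\bgamma,E[\xi\BB])$ lies in $G$. By \eqref{eq:unb}, so does $(X\bgamma,\bgamma)$. Since $G$ is a graph, $E[\xi\BB]=\bgamma=E[\xi\hbR]$.

\medskip
\noindent\textbf{Third step.} \emph{Proof of \eqref{eq:pyth}.}

\smallskip
Let $(\zeta_s)$ be an orthonormal basis of $H^1$. By the second step,
\[
E\ip{\OO\ZZ}{\OO\DD}=\sum_sE\big[\ip{\ZZ}{\OO^*\zeta_s}\ip{\DD}{\OO^*\zeta_s}\big]=0 ,
\]
where the partial sums are dominated by the integrable variable $\|\OO\ZZ\|\,\|\OO\DD\|$. As $\BB-\bbeta=\ZZ+\DD$, this is \eqref{eq:pyth}.

\medskip
Part b). For $\mathbf a\in(\LL)^{nr}$ let $\bar{\mathbf a}\in(\LL)^n$ be the vector of its averages over $j$. The subspace
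\[
\big\{(\mathbf a,\bb)\in(\LL)^{nr}\times(H^1)^p:\ (F^TF)^{-1}F^T\bar{\mathbf a}-\bb\in N^p\big\}
\]
is closed. It contains $(\yy,\hbR)$ almost surely, since $\bar y_i-\bar y_i^{(R)}\in N$. Under \eqref{eq:U} it is a graph, because $\mathbf a=0$ forces $\bb\in(H^1\cap N)^p=\{0\}$. So $\hbR$ belongs to the class of Definition~\ref{def:lue}, and it is optimal by part a). Uniqueness follows from \eqref{eq:pyth}, with $\OO$ running through the $p$ coordinate maps. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Suppose that $\BB=C\yy$ is an $H^1$-SBLUE, and let $G$ be the graph of $C$. Then $\BB$ is at least as good as every $\hb_q$. By \eqref{eq:approx} it is at least as good as $\hbR$, and \eqref{eq:pyth} forces $\BB=\hbR$ almost surely.

For $w\in\LL$ write $[w]=(w,0,\dots,0)^T\in(\LL)^p$. Given $v\perp H^1$, let $\xi=\sum_lF_{l1}\ip{e_l}{v}$. By \eqref{eq:cov}, $E[\xi\yy]=X[Rv]$. By \eqref{eq:S}, $E[\xi\ip{z_i}{a}]=F_{i1}\ip{Sa}{v}=0$ for all $a$, so $E[\xi\BB]=E[\xi\hbR]=0$. Taking the mean of $\xi\cdot(\yy,\BB)$, we find $(X[Rv],0)\in G$. Since $G$ is closed, $(X[w],0)\in G$ for all $w\in N$. If $w$ also belongs to $H^1$, then $(X[w],[w])\in G$ by \eqref{eq:unb}, and so $w=0$. Hence \eqref{eq:U} holds. \qed

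\end{document}
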